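# A Short Proof of Geometric Ergodicity of Random Scan Gibbs Samplers for Two One-Way Random Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnson and Jones (2015) proved that the random scan Gibbs samplers for two Bayesian one-way random effects models with proper normal and gamma priors are geometrically ergodic, under restrictions on the gamma shape parameters. Their drift functions have eighteen and ten terms. We give a short proof that uses a two-term drift function for the first model and none for the second. It needs no restriction on the shape parameters beyond positivity. For the second model, in which the error variances are known, it gives uniform ergodicity.

## 1 Introduction

Let $K\ge 1$ and consider the hierarchy

$$
\begin{aligned}
Y_i\mid\theta_i,\gamma_i &\overset{ind}{\sim} \mathrm N(\theta_i,\gamma_i^{-1}), &
\theta_i\mid\mu,\lambda_\theta,\lambda_i &\overset{ind}{\sim} \mathrm N(\mu,\lambda_\theta^{-1}\lambda_i^{-1}),\\
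\mu&\sim \mathrm N(m_0,s_0^{-1}), & \lambda_\theta&\sim\mathrm{Gamma}(a_1,b_1),\\
\lambda_i&\overset{iid}{\sim}\mathrm{Gamma}(a_2,b_2), & \gamma_i&\overset{iid}{\sim}\mathrm{Gamma}(a_3,b_3),
\end{aligned}
\tag{1}
$$

for $i=1,\dots,K$. The priors in the last two rows are independent, and $\mathrm{Gamma}(a,b)$ has shape $a$ and rate $b$. The constants $m_0\in\mathbb R$ and $s_0,a_j,b_j>0$ are known. A second model is obtained by treating the $\gamma_i$ as known positive numbers.

Write $\xi=(\theta_1,\dots,\theta_K,\mu)$, $\lambda=(\lambda_1,\dots,\lambda_K)$ and $\gamma=(\gamma_1,\dots,\gamma_K)$. Let $F$ be the posterior distribution of $x=(\xi,\lambda_\theta,\lambda,\gamma)$ given data $y\in\mathbb R^K$. One step of the random scan Gibbs sampler (RSGS) picks one of the blocks $\xi,\lambda_\theta,\lambda,\gamma$, with fixed positive *selection probabilities* $r_1,r_2,r_3,r_4$, and redraws it from its full conditional distribution. The sampler, with Markov kernel $P$, is *geometrically ergodic* if there are a finite function $M$ and a constant $t\in(0,1)$ such that, in total variation,

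$$
\|P^n(x,\cdot)-F\|\le M(x)\,t^n\qquad\text{for every state } x \text{ and every } n\ge1. \tag{2}
$$

It is *uniformly ergodic* if $M$ can be taken constant. Because the RSGS is reversible, (2) yields a central limit theorem for averages of any function with a finite posterior second moment (Roberts and Rosenthal, 1997).

For known $\gamma$, Doss and Hobert (2010) established geometric ergodicity of a deterministic scan sampler. Johnson and Jones (2015) proved (2) for the RSGS in both models, assuming $2a_1+K-2>0$ and, when $\gamma$ is unknown, $a_3>1$. More recently, de la Cruz and Humeniy (2026a,b) treated deterministic scan samplers for broad classes of related mixed models.

Johnson and Jones look for a drift function with compact sublevel sets. Such a function must grow at both ends of the range of every parameter, and the conditional expectations of its terms generate further terms. For (1) this leads to eighteen terms and a system of inequalities for their coefficients. We show instead that a minorization holds on the much larger set where the $\gamma_i$ are bounded away from zero and everything else is arbitrary. For known $\gamma$ this is the entire state space. For unknown $\gamma$ it remains only to keep the $\gamma_i$ away from zero, which takes two conditional expectations. The only outside convergence result used in the proofs is Harris' theorem.

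Section 2 contains the results and their complete proofs. Section 3 compares them with earlier work and gives the sources of the ideas we borrow.

## 2 The Two Samplers and Their Convergence

### 2.1 Unknown error variances

For model (1) the state space is $\mathsf X=\mathbb R^{K+1}\times(0,\infty)^{2K+1}$. The posterior is proper, since the likelihood is at most $\prod_i\gamma_i^{1/2}$, which has finite prior mean. We suppress conditioning on $y$ and write $f$ for the full conditional densities. By conjugacy,

$$
\begin{aligned}
\lambda_\theta\mid\xi,\lambda,\gamma&\sim\mathrm{Gamma}\Big(a_1+\tfrac K2,\ b_1+\tfrac12\textstyle\sum_i\lambda_i(\theta_i-\mu)^2\Big),\\
\lambda_i\mid\xi,\lambda_\theta,\gamma&\overset{ind}{\sim}\mathrm{Gamma}\Big(a_2+\tfrac12,\ b_2+\tfrac12\lambda_\theta(\theta_i-\mu)^2\Big),\\
\gamma_i\mid\xi,\lambda_\theta,\lambda&\overset{ind}{\sim}\mathrm{Gamma}\Big(a_3+\tfrac12,\ b_3+\tfrac12(\theta_i-y_i)^2\Big).
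\end{aligned}
\tag{3}
$$

A draw $\xi'$ from $f(\xi\mid\lambda_\theta,\lambda,\gamma)$ can be made by drawing $\mu'$ first and then the $\theta_i'$. With $\theta_i$ integrated out, $Y_i$ is normal with mean $\mu$ and precision $\tau_i=(\gamma_i^{-1}+\lambda_\theta^{-1}\lambda_i^{-1})^{-1}$. So, with $Z_0,\dots,Z_K$ independent standard normal variables, we may take

$$
\mu'=\frac{s_0m_0+\sum_j\tau_jy_j}{s_0+\sum_j\tau_j}+\frac{Z_0}{\sqrt{s_0+\sum_j\tau_j}},
\qquad
\theta_i'=y_i+\frac{\lambda_\theta\lambda_i\,(\mu'-y_i)}{\gamma_i+\lambda_\theta\lambda_i}+\frac{Z_i}{\sqrt{\gamma_i+\lambda_\theta\lambda_i}} .
$$

The mean of $\mu'$ is a weighted average of $m_0,y_1,\dots,y_K$. If $\Delta$ is the largest of these numbers minus the smallest, then

$$
|\mu'-y_i|\le\Delta+s_0^{-1/2}|Z_0|,
\qquad
|\theta_i'-y_i|\le\Delta+s_0^{-1/2}|Z_0|+\gamma_i^{-1/2}|Z_i| . \tag{4}
$$

Neither bound involves $\lambda_\theta$ or $\lambda$.

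Let $P_\xi,P_{\lambda_\theta},P_\lambda,P_\gamma$ be the kernels of the four block updates. Each preserves $F$, and hence so does

$$
P=r_1P_\xi+r_2P_{\lambda_\theta}+r_3P_\lambda+r_4P_\gamma .
$$

**Lemma 1.** *For each $\epsilon>0$ there is a nonzero measure $\nu$ on $\mathsf X$ such that $P^6(x,\cdot)\ge\nu$ whenever $\min_i\gamma_i\ge\epsilon$.*

*Proof.* With probability $r_1^2r_2^2r_3r_4$, the first six blocks selected are

$$
\xi,\ \lambda_\theta,\qquad\text{followed by}\qquad \lambda,\ \lambda_\theta,\ \gamma,\ \xi .
$$

Condition on this selection, and let $(\tilde\xi,\tilde\lambda_\theta)$ be the values produced by the first two updates. Then $\tilde\xi$ satisfies (4) with $\gamma_i^{-1/2}\le\epsilon^{-1/2}$. By (3), $\tilde\lambda_\theta\le G/b_1$ for a variable $G\sim\mathrm{Gamma}(a_1+K/2,1)$. The laws of $G,Z_0,\dots,Z_K$ do not depend on $x$. Hence there is a compact set $B\subset\mathbb R^{K+1}\times[0,\infty)$, depending on $\epsilon$ but not on $x$, that contains $(\tilde\xi,\tilde\lambda_\theta)$ with probability at least $1/2$.

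Given the first two updates, the last four produce a state $x'$ with density

$$
h(x'\mid\tilde\xi,\tilde\lambda_\theta)=
f(\lambda'\mid\tilde\xi,\tilde\lambda_\theta)\,
f(\lambda_\theta'\mid\tilde\xi,\lambda')\,
f(\gamma'\mid\tilde\xi)\,
f(\xi'\mid\lambda_\theta',\lambda',\gamma'),
$$

where each factor shows only the variables on which it depends. Fix $x'\in\mathsf X$. The rates in (3) remain positive at $\tilde\lambda_\theta=0$, so this formula defines a positive continuous function of $(\tilde\xi,\tilde\lambda_\theta)$ on all of $\mathbb R^{K+1}\times[0,\infty)$. Its minimum $h_B(x')$ over $B$ is therefore positive. The function $h_B$ is measurable, since it equals the infimum over a countable dense subset of $B$. Take

$$
\nu(dx')=\tfrac12\,r_1^2r_2^2r_3r_4\,h_B(x')\,dx'. \qquad\square
$$

For a kernel $Q$, write $QV(x)=\int V(x')\,Q(x,dx')$. We use the following standard form of Harris' theorem (Hairer and Mattingly, 2011, Theorem 1.2). It requires no separate check of irreducibility or aperiodicity.

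> Let $Q$ be a Markov kernel with invariant probability measure $F$. Suppose that a measurable $V:\mathsf X\to[0,\infty)$ satisfies $QV\le\rho V+L$, where $0<\rho<1$ and $0\le L<\infty$. Suppose also that for some $T>2L/(1-\rho)$ there is a nonzero measure $\nu$ with $Q(x,\cdot)\ge\nu$ whenever $V(x)\le T$. Then there are $C<\infty$ and $t\in(0,1)$ such that $\|Q^n(x,\cdot)-F\|\le C(1+V(x))\,t^n$ for all $x$ and all $n\ge0$.

**Theorem 1.** *In model (1), the RSGS is geometrically ergodic for every $K\ge1$, all positive $s_0,a_j,b_j$, and all positive selection probabilities.*

*Proof.* Put $q=\min\{a_3,1\}$ and

$$
w_1(\xi)=\sum_{i=1}^K|\theta_i-y_i|^q,\qquad w_2(\gamma)=\sum_{i=1}^K\gamma_i^{-q/2}.
$$

Let $Z\sim\mathrm N(0,1)$ and $H\sim\mathrm{Gamma}(a_3+\frac12,\frac12)$, and set $\alpha=E|Z|^q$ and $\beta=E[H^{-q/2}]$. The two moments

$$
E|Z|^{2a_3}=\frac{2^{a_3}\,\Gamma(a_3+\frac12)}{\Gamma(\frac12)}
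\qquad\text{and}\qquad
E[H^{-a_3}]=\frac{\Gamma(\frac12)}{2^{a_3}\,\Gamma(a_3+\frac12)}
$$

are reciprocals. Jensen's inequality for the strictly concave function $u\mapsto u^{q/(2a_3)}$ therefore shows that $\alpha$ and $\beta$ are finite and that $\alpha\beta<1$.

By (3), an updated $\gamma_i$ is distributed as $H/\{2b_3+(\theta_i-y_i)^2\}$. This fact, the bound (4), and the inequality $(u+v)^p\le u^p+v^p$ for $u,v\ge0$ and $0<p\le1$ give

$$
P_\xi w_1\le\alpha w_2+L_1,\qquad P_\gamma w_2\le\beta w_1+L_2, \tag{5}
$$

where $L_1=K\,E[(\Delta+s_0^{-1/2}|Z|)^q]$ and $L_2=K\beta(2b_3)^{q/2}$. Define

$$
V=\frac{\sqrt\beta}{r_1}\,w_1+\frac{\sqrt\alpha}{r_4}\,w_2,
\qquad L=\sqrt\beta\,L_1+\sqrt\alpha\,L_2 .
$$

Only the $\xi$ update changes $w_1$, and only the $\gamma$ update changes $w_2$. Thus, by (5),

$$
\begin{aligned}
PV-V&=\sqrt\beta\,(P_\xi w_1-w_1)+\sqrt\alpha\,(P_\gamma w_2-w_2)\\
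&\le-\big(1-\sqrt{\alpha\beta}\big)\big(\sqrt\beta\,w_1+\sqrt\alpha\,w_2\big)+L .
\end{aligned}
$$

So $PV\le\rho V+L$ with $\rho=1-(1-\sqrt{\alpha\beta})\min\{r_1,r_4\}\in(0,1)$. Iterating gives $P^6V\le\rho^6V+L/(1-\rho)$.

On any set $\{V\le T\}$ the function $w_2$ is bounded, so the $\gamma_i$ are bounded away from zero and Lemma 1 applies. Harris' theorem therefore applies to $Q=P^6$. Since $\|P^n(x,\cdot)-F\|$ is nonincreasing in $n$, it is at most $C(1+V(x))\,t^{\lfloor n/6\rfloor}$. This gives (2) with rate $t^{1/6}$. $\square$

### 2.2 Known error variances

Now let the $\gamma_i$ in (1) be known positive constants. The state is $x=(\xi,\lambda_\theta,\lambda)$, its posterior is again denoted by $F$, and the RSGS has kernel $P=r_1P_\xi+r_2P_{\lambda_\theta}+r_3P_\lambda$. The full conditionals of these three blocks, and hence the bounds (4), are unchanged.

**Theorem 2.** *When $\gamma$ is known, the RSGS is uniformly ergodic for every $K\ge1$, all positive $s_0,a_1,a_2,b_1,b_2$, and all positive selection probabilities.*

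*Proof.* Repeat the proof of Lemma 1 with $\epsilon=\min_i\gamma_i$, omitting the $\gamma$ update and the factor $f(\gamma'\mid\tilde\xi)$. This gives

$$
P^5(x,dx')\ge\tfrac12\,r_1^2r_2^2r_3\,h_B(x')\,dx'
$$

for every $x$, with $h_B>0$. Harris' theorem with $Q=P^5$ and $V\equiv0$, which is Doeblin's theorem, yields $\sup_x\|P^n(x,\cdot)-F\|\le C\,t^{\lfloor n/5\rfloor}$. $\square$

## 3 Discussion

Theorems 1 and 2 contain the correspondingly numbered theorems of Johnson and Jones (2015), and the proofs explain where their two assumptions come from. The assumption $2a_1+K-2>0$, which is automatic for $K\ge2$, makes the conditional mean of $\lambda_\theta^{-1}$ finite. We never need this mean, because the set $B$ in Lemma 1 may reach the boundary $\lambda_\theta=0$. The assumption $a_3>1$ comes from using squared residuals. With exponent $2$ in place of $q$, and $a_3>1/2$, the product $\alpha\beta$ equals $1/(2a_3-1)$, which is less than one exactly when $a_3>1$. Their proofs also use a comparison theorem to reduce to equal selection probabilities. The weights $1/r_1$ and $1/r_4$ in $V$ make that step unnecessary.

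Several ingredients come from earlier work. The bounds (4) are pathwise versions of the conditional mean and variance bounds of Doss and Hobert (2010), which Johnson and Jones also use. Building a random scan drift function from a pair of inequalities like (5) is the method of Johnson and Burbank (2012, Theorem 5 and Lemma 2) for two-component samplers. Román and Hobert (2012) used fractional powers in drift functions for mixed models.

The closest recent work is that of de la Cruz and Humeniy (2026a,b). The constant $\alpha\beta$ appears there as a ratio of gamma functions, along with the fact that it is less than one for small exponents; see in particular Remark 1 and Lemma 1 of the second paper. Proposition 1 of that paper proves uniform ergodicity for regression without random effects, using a bounded conditional covariance and a lower bound on a gamma rate. Our Lemma 1 rests on the same two features. Their mixed model theorems concern deterministic scans in models with an unknown common error precision, and require matrix estimates to handle general designs. What we add is the minorization on $\{\min_i\gamma_i\ge\epsilon\}$. It removes $\mu$, $\lambda_\theta$ and $\lambda$ from the drift function, so that a two-component argument suffices for a four-component sampler.

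Finally, Chlebicka et al. (2023, Corollary 1.2) showed that if a random scan Gibbs sampler is geometrically ergodic, then every deterministic scan of the same blocks has an $L^2(F)$ spectral gap. By Theorem 1, this applies to model (1) for all positive shape and rate parameters. Our results are qualitative: we have not estimated the mass of $\nu$, and we make no claim about how the convergence rate depends on $K$.

## References

Chlebicka, I., Łatuszyński, K., and Miasojedow, B. (2023). Solidarity of Gibbs samplers: the spectral gap. arXiv:2304.02109.

de la Cruz, R. and Humeniy, N. (2026a). Geometric ergodicity of the block Gibbs sampler for Bayesian linear mixed models with scale mixtures of normal random effects. arXiv:2611.05600.

de la Cruz, R. and Humeniy, N. (2026b). Geometric ergodicity of the Gibbs sampler for linear mixed models with heavy-tailed errors and random effects. arXiv:2612.02663.

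Doss, H. and Hobert, J. P. (2010). Estimation of Bayes factors in a class of hierarchical random effects models using a geometrically ergodic MCMC algorithm. *Journal of Computational and Graphical Statistics*, 19:295–312.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pages 109–117. Birkhäuser, Basel. arXiv:0810.2777.

Johnson, A. A. and Burbank, O. (2012). Geometric ergodicity & scanning strategies for two-component Gibbs samplers. arXiv:1209.6283.

Johnson, A. A. and Jones, G. L. (2015). Geometric ergodicity of random scan Gibbs samplers for hierarchical one-way random effects models. *Journal of Multivariate Analysis*, 140:325–342.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electronic Communications in Probability*, 2:13–25.

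Román, J. C. and Hobert, J. P. (2012). Convergence analysis of the Gibbs sampler for Bayesian general linear mixed models with improper priors. *The Annals of Statistics*, 40:2823–2849.
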